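# From the Logging Ranking to the IPS Ranking: The Regularization Path of Exposure-Based Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-based counterfactual risk minimization (CRM) subtracts an exposure divergence from an inverse propensity scoring (IPS) estimate. A heavy penalty returns the logging ranking, and a light one returns the IPS ranking. We ask which rankings lie in between. This is a parametric assignment problem, and such problems can have superpolynomially many solutions.

We prove that the CRM path is a chain in the Bruhat order. Every step resolves disagreements between the two end rankings in favor of IPS. Hence the number of steps is at most their Kendall distance, and the CRM objective can be maximized exactly, for all confidence levels at once, in polynomial time. This follows from a general theorem on ranking with two objectives that may discount ranks differently. For stochastic policies over $n$ documents and $K$ displayed ranks, the path has $\Theta(nK)$ linear pieces in the worst case. In contrast, a third objective, or a different smooth divergence, can produce $n^{\Omega(\log n)}$ rankings.

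## 1 Introduction

Counterfactual learning to rank (CLTR) trains rankers on logged clicks and corrects for position bias with IPS [14]. Because IPS estimates are noisy, Gupta, Oosterhuis and de Rijke [11] penalize them with a Rényi divergence between the exposure of the new policy and that of the logging policy. Their Figure 2 shows what distinguishes this penalty. An action-based penalty can only randomize between the logging ranking and the IPS ranking, whereas an exposure-based penalty can select a third ranking that resembles both.

**The rankings in between.** That picture raises a question: which rankings appear as the penalty is relaxed, and how many are there? If the path made detours, then an intermediate confidence level could harm a metric even when every correction proposed by IPS is right. If the path were very long, exact optimization by enumeration would be out of reach.

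**Why sorting does not answer it.** The utility weights a rank by its examination probability, and the risk weights it by the square of that probability. The optimum is therefore not obtained by sorting a blended score. Two documents can trade places repeatedly, and a document can jump several ranks at once. For general assignment problems with one linear parameter, the number of optimal solutions can be $n^{\Omega(\log n)}$ [13].

**Main contributions.** We answer the question for policies that may rank each query freely.

1. For any two ranking objectives with non-increasing rank discounts, the optimal rankings can be chosen to form a chain in the Bruhat order (Theorem 4.2).
2. The CRM path only swaps pairs on which the logging and IPS rankings disagree, and always toward IPS (Theorem 5.1). Its displayed list changes at most $Kn-K(K+1)/2$ times, and this bound is attained for every strictly decreasing position bias (Theorem 6.1).
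3. Over stochastic policies, the path has $O(nK)$ linear pieces, which is also tight (Theorems 5.4 and 6.2).
4. With three objectives, or with a general $f$-divergence, no polynomial bound exists (Theorem 6.3).

## 2 Related Work

We discuss risk minimization for CLTR first, and then parametric optimization.

### 2.1 Risk minimization for learning to rank

CRM was introduced for contextual bandits by Swaminathan and Joachims [21] and adapted to ranking in [11]. A follow-up [12] extends it to trust bias and doubly robust estimation. That objective has the same algebraic form, so our upper bounds apply to it whenever its rank weights decrease. Both papers optimize by gradient methods, and neither analyzes the path of exact maximizers. We use only their objective and do not rely on the generalization bounds behind it.

### 2.2 Parametric optimization

Regularization paths can be exponentially long, for instance for support vector machines [10] and the lasso [17]. Euclidean projection onto the set of feasible exposures reduces to sorting and isotonic regression [5, 16]. That reduction treats all coordinates alike, whereas the exposure divergence gives each document its own weight. Our analysis of stochastic policies combines Fujishige's level-set description of weighted projections [9] with a count of the $\le k$-set type [1].

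The superpolynomial bound for parametric assignment is stated by Hrubeš and Yehudayoff [13] and descends from Carstensen's bound for shortest paths [6]. Nikolova et al. [18] optimize risk-adjusted objectives by enumerating a parametric path, as we do. Rote [20] studies a related counting problem for least-squares matchings of moving point sets.

The closest monotonicity results we know are those of Anderson and Smith [2] for matching markets. They obtain monotone change in the same order as ours, under single-crossing conditions on the cross-differences of the payoff matrix. In our setting these differences can change sign arbitrarily often across documents. Our proof borrows the geometric view of assignment duality from [3], and the idea of ordering planar solutions by cycle orientation from [15]. We are not aware of an earlier polynomial bound for two objectives with different rank discounts.

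## 3 Background

### 3.1 Exposure-based risk minimization

A query has a set $D$ of $n\ge2$ documents, and a ranking $y$ places document $y_k$ at rank $k$. Rank $k$ is examined with probability $\theta_k$, where
$$1\ge\theta_1>\dots>\theta_K>0,\qquad \theta_k=0\ \text{ for } k>K.$$
Write $\Theta(k)=\theta_1+\dots+\theta_k$ and $Z=\Theta(n)$. The exposure $\rho(d)$ under a policy is the expected examination probability of $d$. With $\rho(S)=\sum_{d\in S}\rho(d)$, Rado's theorem [19] says that the feasible exposures form the polytope
$$P=\{\rho:\ \rho(D)=Z,\ \ \rho(S)\le\Theta(|S|)\text{ for all }S\subseteq D\}.$$

The logging policy has exposure $\rho_0>0$. Let $\hat r(d)$ be the observed click rate of $d$ divided by $\rho_0(d)$. Our upper bounds allow any real values of $\hat r$. Define
$$\hat U=\sum_d\hat r(d)\rho(d),\qquad V=\sum_d\frac{\rho(d)^2}{\rho_0(d)}.$$
Then $V=Z\,d_2(\rho\,\Vert\,\rho_0)$, where $d_2$ is the exposure divergence of [11]. With several queries, $\hat U$ and $V$ are averaged over the log. For $N$ interactions and confidence parameter $\delta$, the CRM objective is
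$$J_\lambda=\hat U-\lambda\sqrt V,\qquad \lambda=\sqrt{\frac{1-\delta}{N\delta}}.$$

We fix the log and vary $\lambda>0$. A standard linearization replaces $J_\lambda$ by
$$F_t=t\,\hat U-\tfrac12V,\qquad t>0.$$

**Lemma 3.1.** *Suppose $\pi$ maximizes $J_\lambda$ over a class of policies, and let $t=\sqrt{V(\pi)}/\lambda$. Then $\pi$ maximizes $F_t$ over that class, and every maximizer of $F_t$ maximizes $J_\lambda$. A smaller $\lambda$ gives a larger $t$.*

*Proof.* Put $v=V(\pi)$. Since $\sqrt V\le(V+v)/(2\sqrt v)$, we have $J_\lambda\ge F_t/t-\lambda\sqrt v/2$, with equality at $\pi$. This proves the first two claims. For $\lambda'<\lambda$, adding the two optimality inequalities gives $(\lambda-\lambda')(\sqrt{v'}-\sqrt v)\ge0$. Hence $t'>t$. ∎

The objective $F_t$ separates over queries, so it suffices to study one query.

### 3.2 Comparing rankings

Let $y_{\le k}$ be the set of the first $k$ documents of $y$. For a reference ranking $\sigma$, write $y\preceq_\sigma y'$ if
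$$|y_{\le k}\cap\sigma_{\le j}|\le|y'_{\le k}\cap\sigma_{\le j}|\qquad\text{for all }j,k.$$
This is the Bruhat order, directed toward $\sigma$. It holds exactly when $y'$ can be reached from $y$ by swaps, not necessarily adjacent, that each put the swapped pair in the order of $\sigma$ [4, Theorem 2.1.5].

A metric is *monotone* if a swap never lowers it when the promoted document is at least as relevant as the demoted one. DCG, precision, average precision and reciprocal rank are monotone. If $\sigma$ sorts by relevance, then $y\preceq_\sigma y'$ means that $y'$ is at least as good as $y$ in all of them.

Let $\mathrm{inv}^\sigma_k(y)$ count the pairs of ranks $i<j$ with $i\le k$ for which $\sigma$ places $y_j$ before $y_i$. For $k=n$ this is the Kendall distance. In general,
$$\mathrm{inv}^\sigma_k(y)\le kn-k(k+1)/2.$$

**Lemma 3.2.** *Suppose ranks $i<j$ hold a pair in the order of $\sigma$. Swapping them raises $\mathrm{inv}^\sigma_k$ by at least one if $i\le k$, and leaves it unchanged otherwise.*

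*Proof.* Let $n_l$ count the documents below rank $l$ that $\sigma$ places before $y_l$, so that $\mathrm{inv}^\sigma_k=\sum_{l\le k}n_l$. Let $m_l$ count the documents below rank $l$ that $\sigma$ places strictly between the swapped pair. The swap raises $n_i$ by $1+m_i$ and lowers $n_j$ by $m_j\le m_i$. It does not lower $n_l$ for $i<l<j$, and it changes no other $n_l$. ∎

## 4 A Monotonicity Theorem for Rankings with Two Objectives

In this section, $\theta$ and $\phi$ are arbitrary non-increasing rank discounts, and $a,b\in\mathbb R^D$ are arbitrary scores. Define
$$A(y)=\sum_k\theta_k\,a_{y_k},\qquad B(y)=\sum_k\phi_k\,b_{y_k}.$$
Fix rankings $y^a$ and $y^b$ that sort by decreasing $a$ and $b$. Write $\preceq_a$ and $\preceq_b$ for the orders directed toward them.

Section 4.1 analyzes a single tie between maximizers of $tA+B$. Section 4.2 assembles the whole path.

### 4.1 Ties are simple polygons

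Represent rank $k$ by the point $q_k=(\theta_k,\phi_k)$ in the plane. Call an instance *generic* if both discounts strictly decrease, the entries of $a$ are distinct, the entries of $b$ are distinct, and no three points $q_k$ are collinear.

**Lemma 4.1.** *In a generic instance, suppose that $y$ and $y'$ both maximize $tA+B$ for some $t>0$, and that they differ by one cycle of documents. Then, after possibly exchanging their names,*
$$y\prec_a y'\qquad\text{and}\qquad y'\prec_b y.$$

*Proof.* If the cycle swaps documents $d,e$ at ranks $k<l$, then
$$t(a_d-a_e)(\theta_k-\theta_l)+(b_d-b_e)(\phi_k-\phi_l)=0.$$
Thus $a$ and $b$ order the pair oppositely, and the claim follows. From now on, let the cycle have length at least three.

*Step 1: duality.* Put $p_d=(ta_d,b_d)$, so that placing $d$ at rank $k$ earns $\langle p_d,q_k\rangle$. Assignment duality gives numbers $u_d,v_k$ such that
$$\ell_d(q_k)\le v_k,\qquad\text{where }\ \ell_d(z)=\langle p_d,z\rangle-u_d.$$
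Equality holds whenever an optimal ranking places $d$ at rank $k$.

For each moved document $d$, let $E_d$ be the directed segment from the point of its rank in $y$ to the point of its rank in $y'$. For every document $e$, the inequality $\ell_d\ge\ell_e$ holds at both ends of $E_d$, and hence on all of $E_d$. Adding two such inequalities gives
$$\langle p_d-p_e,\ z-z'\rangle\ge0\qquad\text{for } z\in E_d,\ z'\in E_e.\tag{1}$$

*Step 2: the segments do not cross.* Suppose $E_d$ and $E_e$ meet other than at a shared endpoint. By genericity, they are not parallel, and the meeting point is interior to both. The affine function $\ell_d-\ell_e$ is nonnegative on $E_d$ and nonpositive on $E_e$. It therefore vanishes at the meeting point, and hence on both segments. So it vanishes identically, which contradicts $p_d\ne p_e$.

The segments thus form a simple closed polygon. Exchanging $y$ and $y'$ reverses its direction, so we may assume that it runs counterclockwise.

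*Step 3: vertical cuts.* Fix $k<n$ and draw a vertical line strictly between $\theta_{k+1}$ and $\theta_k$. A segment crosses this line rightward exactly when its document enters the top $k$. It crosses leftward exactly when its document leaves the top $k$.

The line meets the interior of the polygon in disjoint intervals. The interior lies to the left of each directed segment. Hence each interval has an entering document at its lower end and a leaving document at its upper end. By (1), the leaving document has the larger value of $b$.

We have matched the entering documents bijectively with leaving documents of larger $b$. This holds for every $k$, so $y'\prec_b y$.

*Step 4: horizontal cuts.* Draw a horizontal line strictly between $\phi_{k+1}$ and $\phi_k$. Entering documents cross it upward, and leaving documents cross it downward. Each interior interval now has a leaving document at its left end and an entering document at its right end. By (1), the entering document has the larger value of $a$. Hence $y\prec_a y'$. ∎

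### 4.2 The optimal rankings form a chain

**Theorem 4.2.** *For every instance, there are rankings $y^0=y^b,y^1,\dots,y^m=y^a$ and thresholds $0=t_0\le t_1\le\dots\le t_{m+1}=\infty$ such that:*

1. *$y^j$ maximizes $tA+B$ for every real $t\in[t_j,t_{j+1}]$;*
2. *$y^{j-1}\prec_a y^j$ and $y^j\prec_b y^{j-1}$ for $1\le j\le m$;*
3. *for every $k$, the ordered top-$k$ list changes at most $\mathrm{inv}^{y^b}_k(y^a)$ times. In particular, $m\le\binom n2$.*

*Proof.* First take a generic instance. Start with $y^b$, which is the unique maximizer for small $t$.

Suppose the current ranking $y$ is optimal up to a finite value $t$ and no further. Then some ranking $y^*$ that is optimal at $t$ has $A(y^*)>A(y)$. Decompose the change from $y$ to $y^*$ into disjoint cycles, each of which can be applied to $y$ on its own. Their effects on $tA+B$ are nonpositive and sum to zero, so each effect is zero. At least one cycle increases $A$, and we apply it.

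A step downward in $\preceq_a$ cannot increase $A$. Lemma 4.1 therefore gives property 2 for this step. Since $A$ increases each time, the process ends. It ends at the ranking that is optimal for all large $t$, which is $y^a$.

For an arbitrary instance, take generic instances that converge to it and have the same rankings $y^a$ and $y^b$. There are finitely many possible chains. Along a subsequence, the chain is therefore constant and its thresholds converge in $[0,\infty]$. Property 2 depends only on the chain, and property 1 passes to the limit by continuity.

Finally, by property 2, each step is a sequence of swaps away from $y^b$. By Lemma 3.2, $\mathrm{inv}^{y^b}_k$ never decreases, and it increases whenever the top-$k$ list changes. It starts at zero, which proves property 3. ∎

**Scope.** It is elementary that more weight on $A$ cannot lower $A$ itself. Theorem 4.2 shows that it cannot lower *any* monotone metric of the scores $a$, at any cutoff, and cannot raise any monotone metric of $b$.

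The theorem covers a DCG utility combined with an exposure risk. It also covers Rényi penalties of every order $\gamma>1$, by taking $\phi_k=\theta_k^\gamma$ and $b_d=-\rho_0(d)^{1-\gamma}$.

## 5 The Path of Exposure-Based Risk Minimization

The *logging ranking* $y^{\log}$ sorts by decreasing $\rho_0$ and breaks ties by decreasing $\hat r$. The *IPS ranking* $y^{\rm IPS}$ sorts by decreasing $\hat r$ and breaks ties by decreasing $\rho_0$. Remaining ties are broken in the same way in both.

A pair of documents is *disputed* if these rankings order it differently. Equivalently, one of its members has a strictly higher estimate and a strictly lower logged exposure. Define the truncated Kendall distance
$$\tau_k=\mathrm{inv}_k^{y^{\log}}(y^{\rm IPS})\le kn-k(k+1)/2.$$

### 5.1 Deterministic policies

**Theorem 5.1.** *There is a sequence of rankings from $y^{\log}$ to $y^{\rm IPS}$ that contains, in order, a maximizer of $F_t$ over rankings for every $t>0$. Each step is a sequence of swaps, and each swap puts a disputed pair in its IPS order. The displayed list changes at most $\tau_K$ times.*

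*Proof.* Apply Theorem 4.2 with $a=\hat r$, $b=-1/\rho_0$ and $\phi_k=\theta_k^2/2$. Only the claim about swaps remains to be shown.

In the approximating generic instances, keep $\theta_k>0$ and $\phi_k=\theta_k^2/2$. The points $q_k$ then lie on a parabola. A cycle of length two is a swap of the required kind, by Lemma 4.1.

A longer cycle, on ranks $k_1<\dots<k_c$, is a simple counterclockwise polygon whose vertices are in convex position. It must follow the boundary of their convex hull. So the document $d$ at rank $k_1$ drops to rank $k_c$, while the document $e_i$ at rank $k_{i+1}$ rises to rank $k_i$.

At the cut after rank $k_i$, only $d$ leaves and only $e_i$ enters. Steps 3 and 4 of Lemma 4.1 show that $y^{\log}$ prefers $d$ and $y^{\rm IPS}$ prefers $e_i$. Swapping $d$ with $e_1,\dots,e_{c-1}$ in turn performs the step. ∎

**Corollary 5.2.** *Suppose that, in every disputed pair, the document preferred by IPS is truly at least as relevant as the other. Then every monotone metric of the true relevance is non-decreasing along the path.*

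*Proof.* No swap in Theorem 5.1 lowers such a metric. ∎

No assumption is needed on the undisputed pairs, which both end rankings may order incorrectly.

**Corollary 5.3.** *For a log with any number of queries, there is a list of at most $1+\sum_q\tau_K(q)$ deterministic policies that contains, for every $\lambda>0$, a maximizer of $J_\lambda$ over all deterministic policies. It can be computed with $O((\tau_K+1)K^2n)$ arithmetic operations per query, followed by merging the thresholds.*

*Proof.* For one query, $t\mapsto\max_yF_t(y)$ is convex and has at most $\tau_K+1$ linear pieces. The method of Eisner and Severance [8] finds all pieces of such a function with a number of optimizer calls that is linear in the number of pieces. Each call is a $K\times n$ assignment problem, which takes $O(K^2n)$ operations [7].

Merging the thresholds of all queries gives a list of the stated size that contains a maximizer of $F_t$ for every $t$. Lemma 3.1 completes the proof. ∎

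**Illustrative example.** Let $\theta=(1,\frac14,\frac19)$. Suppose the logging policy always shows ABC and all three documents have the same click rate $c>0$. Up to a constant,
$$F_t(y)=-\frac12\sum_k\frac{(\theta_k-tc)^2}{\rho_0(y_k)}.$$
So C takes the rank whose examination probability is closest to $tc$, and B takes the next closest. The path is
$$\mathrm{ABC}\to\mathrm{ACB}\to\mathrm{BCA}\to\mathrm{CBA},$$
with changes at $tc=\frac{13}{72},\frac59,\frac58$.

Documents B and C reverse their relative order three times. Thus the Kendall bound cannot be proved by arguing that each pair crosses only once.

### 5.2 Stochastic policies

Over stochastic policies, $F_t$ is a strictly concave function on $P$. Its maximizer $\rho_t$ is unique and continuous in $t$. Every $\rho_t$ also maximizes the concave function $J_\lambda$ for $\lambda=\sqrt{V(\rho_t)}/t$, because the two gradients are proportional there.

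**Theorem 5.4.** *The path $t\mapsto\rho_t$ is piecewise linear, with at most $2\tau_{K-1}+n-1$ breakpoints. For every $x$, the total exposure of the documents with $\hat r(d)>x$ is non-decreasing in $t$.*

*Proof.* Put $s=1/t$ and
$$g(d)=\hat r(d)-s\,\frac{\rho_t(d)}{\rho_0(d)}.$$
By first-order optimality, $\rho_t$ maximizes $\langle g,\rho\rangle$ over $P$. Call $S$ *tight* if $\rho_t(S)=\Theta(|S|)$. We have
$$\langle g,\rho\rangle=Z\min g+\int_{\min g}^\infty\rho(\{g>u\})\,du.$$
Sorting by $g$ attains the upper bound $\Theta(|\{g>u\}|)$ for all $u$ at once. Hence every set $\{g>u\}$ is tight. Let $\mathcal C_s$ be the chain of these sets.

*Step 1: the chain determines the solution.* Let $S\subset S'$ be consecutive members of $\mathcal C_s$, and let $G=S'\setminus S$. The function $g$ is constant on $G$, and both sets are tight. Solving for $d\in G$ gives
$$\rho_t(d)=\rho_0(d)\left[\frac{\Theta(|S'|)-\Theta(|S|)}{\rho_0(G)}+t\big(\hat r(d)-\bar r_G\big)\right],\tag{2}$$
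where $\bar r_G$ is the $\rho_0$-weighted mean of $\hat r$ on $G$. So the path is linear while the chain is constant.

*Step 2: each set belongs to the chain for one interval.* Define
$$H_S(s,u)=\sum_{d\in S}\rho_0(d)\big(\hat r(d)-u\big)-s\,\Theta(|S|).$$
Feasibility of $\rho_t$ gives
$$H_S(s,u)\le\sum_{d\in S}\rho_0(d)\big(g(d)-u\big)\le\sum_{d\in D}\rho_0(d)\big(g(d)-u\big)_+.$$
Both inequalities are equalities for $S=\{g>u\}$. If $u$ is not a value of $g$, the second is strict for every other set.

Thus $S\in\mathcal C_s$ exactly when $S$ is the unique maximizer of $H_S(s,u)$ for some $u$. Each $H_S$ is affine, so the region where $S$ is the unique maximizer is open and convex. Its projection
$$I_S=\{s>0:S\in\mathcal C_s\}$$
is an open interval. Every breakpoint is an endpoint of one of these intervals.

*Step 3: few sets occur.* Let $S$ be the unique maximizer at $(s,u)$, with $0<k=|S|<n$. Removing $d\in S$, or adding $e\notin S$, shows that
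$$\rho_0(d)\big(\hat r(d)-u\big)>s\theta_k,\qquad \rho_0(e)\big(\hat r(e)-u\big)<s\theta_{k+1}.\tag{3}$$
With $h=s\theta_{k+1}$, it follows that
$$\hat r(d)-\frac h{\rho_0(d)}>u>\hat r(e)-\frac h{\rho_0(e)}.$$
So $S$ consists of the $k$ highest scores $\hat r-h/\rho_0$. If $k\ge K$, then $h=0$ and $S$ is a prefix of $y^{\rm IPS}$.

As $h$ decreases from $\infty$ to $0$, the order of these scores changes from $y^{\log}$ to $y^{\rm IPS}$. It does so by adjacent swaps away from $y^{\log}$, where simultaneous crossings are resolved one at a time. A swap at ranks $k,k+1$ changes only the prefix of length $k$. By Lemma 3.2, at most $\tau_{K-1}$ swaps have $k\le K-1$. Hence at most $\tau_{K-1}$ sets other than IPS prefixes have a nonempty interval. They contribute at most $2\tau_{K-1}$ endpoints.

*Step 4: IPS prefixes have one endpoint.* An IPS prefix $S$ maximizes $H_S(0,u_0)$ for a suitable $u_0$. If it is the unique maximizer at $(s,u)$, it remains so on the segment toward $(0,u_0)$, except possibly at that end. So $I_S$ has at most one endpoint in $(0,\infty)$. The sets $\emptyset$ and $D$ always belong to the chain, which leaves $n-1$ prefixes. This proves the count.

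Finally, by (2), each block $G$ contributes
$$\sum_{d\in G:\ \hat r(d)>x}\rho_0(d)\big(\hat r(d)-\bar r_G\big)\ge0$$
to the derivative of $\rho_t(\{\hat r>x\})$. This proves monotonicity. ∎

**The two paths differ.** Let $K=n$, let the logging policy always show $1,\dots,n$, and let only document $d$ be clicked. Consider the ranking that lifts $d$ to a rank $k$ with $1<k<d$ and keeps the other documents in order. At this ranking,
$$g(1)=-s<-s\theta_{k+1}/\theta_k=g(k),$$
although document 1 is above document $k$. So it is never optimal among stochastic policies. For such a log, a single compromise ranking of the kind described in [11] can be optimal only when the policy class is restricted.

## 6 Lower Bounds and Discussion

Every CRM instance below has a positive, feasible logging exposure $\rho_0\in P$ and estimates $\hat r\in[0,1]^D$.

### 6.1 Tightness of the bounds

**Theorem 6.1.** *For every $\theta$ as in Section 3.1, there is an instance in which the displayed list that maximizes $J_\lambda$ over rankings takes $1+Kn-K(K+1)/2$ different values as $\lambda$ varies.*

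*Proof.* Let $M$ be large, and set
$$\hat r(d)=1-M^{n(d-n)},\qquad \rho_0(d)\propto(1+M^{-d})^{-1},\qquad d=1,\dots,n,$$
with total exposure $Z$. The vector $\rho_0$ is close to the uniform vector, which lies in the relative interior of $P$. So $\rho_0$ is feasible.

For $d<e$, the scores $\hat r-h/\rho_0$ of the two documents cross at
$$h_{de}=(1+o(1))\,\kappa M^{ne+d},$$
where $\kappa>0$ does not depend on the pair. The ratios between consecutive crossing values therefore tend to infinity with $M$.

Take a maximizer of $J_\lambda$, and let $t$ be as in Lemma 3.1. Swapping ranks $k\le K$ and $l>k$ cannot increase $F_t$. Hence the document at rank $k$ has at least the score of the document at rank $l$ when $h=(\theta_k+\theta_l)/(2t)$.

The value of $V$ varies by a factor of at most two across rankings. So all these values of $h$ lie in a window that is proportional to $\lambda$ and whose endpoints have ratio at most $3\theta_1/\theta_K$. For large $M$, we can place this window inside any gap between crossing values. The optimal displayed list is then the top $K$ of the score order in that gap.

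As $h$ decreases, this order starts at $(n,\dots,1)$. For $e=n,\dots,2$ in turn, document $e$ sinks from the top past $e-1$ documents. The top-$K$ list changes
$$\sum_{e=2}^n\min(K,e-1)=Kn-K(K+1)/2$$
times, and by Lemma 3.2 it never repeats. ∎

**Theorem 6.2.** *For every $\theta$ as in Section 3.1 with $K\ge2$ and $n\ge2K$, there is an instance in which $\rho_t$ has at least $Kn/8$ breakpoints.*

*Proof.* We first show that, for $0<|S|\le K$, every endpoint of $I_S$ in $(0,\infty)$ gives a breakpoint. Suppose instead that $\rho_t$ is affine near such an endpoint. Then $S$ is tight on both sides of it.

Some $d\in S$ and $e\notin S$ have $g(d)=g(e)$ at the endpoint and $g(d)>g(e)$ inside $I_S$. Since $tg$ is affine, we have $g(d)<g(e)$ on the other side. There, some tight set $S'$ contains $e$ but not $d$. Because $\theta_{|S|}>\theta_{|S|+1}$,
$$\rho_t(S\cup S')+\rho_t(S\cap S')=\Theta(|S|)+\Theta(|S'|)>\Theta(|S\cup S'|)+\Theta(|S\cap S'|).$$
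This contradicts feasibility.

Now let $m=n-K$ and $\varepsilon=M^{-2m-1}$, with $M$ large. For $d=1,\dots,m$, set
$$\hat r(d)=M^{-d},\qquad\rho_0(d)=\varepsilon M^{2d},\qquad c_d=\hat r(d)\rho_0(d)=\varepsilon M^d.$$
The other $K$ documents have estimate zero and share the remaining exposure equally. All exposures are at most $Z/K$, so $\rho_0\in P$ by concavity of $\Theta$.

Take $S=\{i,\dots,j\}\subseteq\{1,\dots,m\}$ of size $k\le K-1$, and put
$$u=M^{-j-1/2},\qquad s=(1-2M^{-1/2})\,c_i/\theta_k.$$
For large $M$, the terms $\rho_0(d)(\hat r(d)-u)$ determine the maximizer of $H$ as follows.

- The terms of all documents after $j$ are negative, so no maximizer contains them.
- The terms of $i+1,\dots,j$ exceed $s\theta_1$, so every maximizer contains them.
- The term of $i$ exceeds $s\theta_k$, so every maximizer contains $i$ as well.
- The terms of $1,\dots,i-1$ sum to at most $c_i/(M-1)<s\theta_{k+1}$, so no maximizer contains any of them.

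Hence $s\in I_S$. Conversely, apply (3) to document $i$ and a document $e$ with estimate zero. Every $s\in I_S$ then satisfies
$$s\big(\theta_k-\rho_0(i)/\rho_0(e)\big)<c_i.$$
Therefore $\sup I_S=(1+o(1))\,\varepsilon M^i/\theta_k$. For large $M$, these endpoints are distinct for distinct pairs $(i,k)$. Their number is $\sum_{k=1}^{K-1}(m-k+1)\ge Kn/8$. ∎

### 6.2 A third objective or a different divergence

When three objectives share one discount, the optimum sorts a blended score, and only $O(n^4)$ rankings occur as unique maximizers. One might expect Theorem 4.2 to extend in the same way. One might also expect Theorem 5.1 to hold for every convex divergence. Both expectations are false.

We use the following known result [6, 13]. For each $m$, there are real $m\times m$ matrices $\alpha,\beta$ such that
$$\mu\mapsto\min_\psi\sum_i\big(\alpha_{i\psi(i)}+\mu\beta_{i\psi(i)}\big)\tag{4}$$
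has $m^{\Omega(\log m)}$ linear pieces, where $\psi$ ranges over permutations. Choose one *test value* of $\mu$ inside each piece. After a small generic perturbation of $\alpha$, the minimizers at the test values are unique and distinct.

**Theorem 6.3.** *Let $K=n=m^2+m$.*

1. *There are a strictly decreasing positive $\theta$ and three objectives, with discounts $\theta_k$, $\theta_k^2$ and $\theta_k^3$, for which $n^{\Omega(\log n)}$ rankings each uniquely maximize some positive combination of the objectives.*
2. *For every $\theta$ as in Section 3.1, there are an instance and a smooth, strictly convex $f$ with $f(1)=0$ for which $n^{\Omega(\log n)}$ rankings each uniquely maximize*
$$t\,\hat U-\sum_d\rho_0(d)\,f\!\left(\frac{\rho(d)}{\rho_0(d)}\right)$$
*for some $t>0$.*

*Proof.* For $i,j\le m$, create a row document $i$, a cell document $(i,j)$, a column rank $j$ and a cell rank $[i,j]$. Declare the following placements *allowed*:

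- row document $i$ at any cell rank $[i,j]$;
- cell document $(i,j)$ at cell rank $[i,j]$ or at column rank $j$.

The rankings that use only allowed placements correspond to permutations $\psi$. Row document $i$ takes rank $[i,\psi(i)]$, and the displaced cell document takes column rank $\psi(i)$. Every other cell document stays at its own rank.

*Part 1.* Choose $2m$ distinct numbers $\xi_i,\zeta_j\in(0,1)$ and a small $\eta>0$. Give column rank $j$ the discount $\zeta_j$, and give cell rank $[i,j]$ the discount $\xi_i+\eta j$. Number the ranks by decreasing discount. Associate a monic quartic with each document:
$$Q_i(z)=(z-\xi_i)^4,$$
$$Q_{ij}(z)=(z-\xi_i-\eta j)^2\left[(z-\zeta_j)^2+\frac{\eta\beta_{ij}(z/\zeta_j-1)+\eta^3\alpha_{ij}}{(\zeta_j-\xi_i)^2}\right].$$

The three scores of document $d$ are the coefficients of $z$, $z^2$ and $z^3$ in $-Q_d$. With weights $(w,w^2,w^3)$, the combined objective equals
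$$-\sum_kQ_{y_k}(w\theta_k),$$
up to a term that does not depend on $y$.

Take $w=1+\eta^2\mu$ for a test value $\mu$. As $\eta\to0$, the cost $Q_d(w\theta_k)$ of a placement is:

- $\eta^3(\alpha_{ij}+\mu\beta_{ij})+O(\eta^4)$ for cell document $(i,j)$ at column rank $j$;
- $O(\eta^4)$ for every other allowed placement;
- at least a positive constant times $\eta^2$ for every placement that is not allowed.

For small $\eta$, the unique optimum at each test value is therefore the ranking that corresponds to the minimizer in (4).

*Part 2.* Assign the labels of column and cell ranks to the given ranks arbitrarily. Set $x_i=0$ for row documents, and
$$x_{(i,j)}=-\frac{\beta_{ij}}{\theta_{\text{column }j}-\theta_{[i,j]}}.$$
Let $C(d,k)$ equal $\alpha_{ij}$ for cell document $(i,j)$ at column rank $j$. Let it equal zero for the other allowed placements, and a sufficiently large constant for all remaining placements. At each test value,
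$$\mu\sum_k\theta_kx_{y_k}-\sum_kC(y_k,k)\tag{5}$$
is uniquely maximized by the ranking that corresponds to the minimizer in (4). This remains true after a small perturbation that makes the $x_d$ distinct.

Set $\hat r(d)=\frac12+\eta x_d$ and $\rho_0(d)\propto e^{-\eta x_d}$, with total exposure $Z$. For small $\eta>0$, the instance is feasible and the $n^2$ ratios $\theta_k/\rho_0(d)$ are distinct. So there is a smooth function $h$, compactly supported in $(0,\infty)$, with
$$\rho_0(d)\,h\big(\theta_k/\rho_0(d)\big)=C(d,k)\qquad\text{for all }d,k.$$
Put
$$f(z)=z\log z+\varepsilon\big(h(z)-h(1)\big),$$
which is strictly convex for small $\varepsilon>0$. Up to a term that does not depend on $y$, the objective equals
$$(t-1)\eta\sum_k\theta_kx_{y_k}-\varepsilon\sum_kC(y_k,k).$$
At $t=1+\varepsilon\mu/\eta$, this is $\varepsilon$ times (5). For small $\varepsilon$, this $t$ is positive at every test value. ∎

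The function $f$ in Part 2 depends on the instance, and it can be arbitrarily close to the generator of the Kullback–Leibler divergence. Convexity and smoothness therefore do not explain why the CRM path is short. The reason is that the Rényi penalty factors into a document term and a rank term, which makes the geometry of Lemma 4.1 planar.

## 7 Conclusion

We determined how exposure-based CRM moves from the logging ranking to the IPS ranking. Over deterministic policies, it proceeds by swaps that settle disputed pairs in favor of IPS. The truncated Kendall distance bounds the number of steps, and the whole path can be computed exactly in polynomial time. The same distance controls the number of linear pieces over stochastic policies. The underlying monotonicity holds for any two ranking objectives with non-increasing discounts, while three objectives can produce superpolynomially many optimal rankings.

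Our results concern a fixed log and policies that rank each query freely. They do not cover rankers whose parameters are shared across queries. Identifying feature-based policy classes that keep a monotone path is a natural next step.
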